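# FITTING A MULTIPLE REGRESSION FUNCTION UNDER LONG-RANGE DEPENDENT GAUSSIAN-COPULA ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y_j=g(x_j)+e_j$ be observed at one point from each of $n$ regions of comparable size and shape that partition $[0,1]^p$, where $g$ has Hölder smoothness $s$. The errors have a common continuous law $F$ with mean zero and finite variance. Their copula is Gaussian, with unknown correlations bounded by a multiple of $(1+n\|x_i-x_j\|^p)^{-\alpha}$. The numbers $s,\alpha>0$ are given.

Ahmad and Lin's theorem on asymptotic normality with norming $(na_n^p)^{1/2}$, proved for independent errors, fails when $\alpha<1$. We show that a transformation of the responses can restore it. The deciding quantity is an index $\kappa(F)\in\{1,3,5,\dots,\infty\}$, which equals $1$ for normal laws and $\infty$ for all other laws of unbounded support. If $\kappa\alpha>1$, the normal approximation holds with the original norming at interior points, for compactly supported kernels and bandwidths with $na_n^p\to\infty$, $a_n=O(n^{-1/(2s+p)})$ and, when $F$ is unknown, $na_n^p=o(n^\alpha)$.

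If $F$ has finite Fisher information and $\kappa\alpha\ne1$, the pointwise minimax rate for known $F$ is $n^{-\beta s/(2s+\beta p)}$, where $\beta=\min(1,\kappa\alpha)$. Not knowing $F$ adds at most a term $n^{-\alpha/2}$. For $\alpha<1$ and every non-normal $F$, the rate attained is faster by a power of $n$ than the worst-case rate of any linear estimate.

*Key words:* Function regression, asymptotic normality, long-range dependence, Hermite rank, minimax rate.

## 1. INTRODUCTION.

A regression function observed with error at fixed points is usually estimated by a local average. For several regressors, Ahmad and Lin (1982) introduced such an average and proved, in their Theorem 6, that it is asymptotically normal with norming $(na_n^p)^{1/2}$, where $a_n$ is the bandwidth. Their errors are independent and identically distributed, with three moments. Georgiev (1988) treated general weights, and Roussas, Tran and Ioannides (1992) treated mixing errors. For independent errors, Linton and Xiao (2007) and Young, Shah and Samworth (2026) used an estimated score to replace the error variance by the inverse Fisher information.

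Under long-range dependence local averages converge more slowly. Hall and Hart (1990) found the slower rate and its optimality for normal errors; see also Wang (1996). Csörgő and Mielniczuk (1995) obtained limit laws when the errors are functions of a Gaussian sequence. For normal errors, M-estimates give no first-order gain (Beran, 1991; Beran, Ghosh and Sibbertsen, 2003). Faster rates are known when the design points are drawn at random independently of the errors (Yang, 2001), but then the dependence is no longer tied to position.

The present paper shows that, for a fixed design and errors with a Gaussian copula, the normal law is the only continuous marginal law for which the slower rate is necessary.

The model is as follows. Let $R_1,\dots,R_n$ partition $[0,1]^p$, let $x_j\in R_j$, and let
$$Y_j=g(x_j)+e_j,\qquad j=1,\dots,n. \tag{1.1}$$
Fix $s,L,\alpha>0$ and $C_0\ge1$. The following conditions are assumed throughout.

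**(A1)** Each $R_j$ has volume at least $(C_0n)^{-1}$ and diameter at most $C_0n^{-1/p}$.

**(A2)** $g$ belongs to the Hölder ball $\Sigma$. That is, its derivatives of order less than $s$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$.

**(A3)** $e_j=G(Z_j)$ with $G=F^{-1}\circ\Phi$, where $F$ is continuous with mean $0$ and variance $\sigma^2<\infty$. The $Z_j$ are jointly normal with standard marginals. Their correlation matrix $\rho$ belongs to the class $\mathcal R$ defined by
$$|\rho_{ij}|\le C_0(1+n\|x_i-x_j\|^p)^{-\alpha}.$$

Here $\Phi$ and $\phi$ are the standard normal distribution function and density. Stationarity is not assumed. Independent errors with law $F$ satisfy (A3) for every $\alpha$, and $\alpha<1$ permits long-range dependence.

Define
$$\kappa=\kappa(F)=\begin{cases}1+\deg P,&\text{if }G\in C^1\text{ and }G'=1/P\text{ for a polynomial }P>0,\\ \infty,&\text{otherwise.}\end{cases} \tag{1.2}$$
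Thus $\kappa=1$ exactly for normal laws. Every other finite value is odd and forces bounded support; for example, $\arctan Z_1$ has $\kappa=3$. The centred uniform, gamma, lognormal, logistic and Student laws have $\kappa=\infty$. For $1\le q\le\infty$ put
$$r_n(q)=n^{-\beta s/(2s+\beta p)},\qquad \beta=\min(1,q\alpha), \tag{1.3}$$
except that $r_n(q)=(n^{-1}\log n)^{s/(2s+p)}$ when $q\alpha=1$. For $\alpha<1$, $r_n(1)$ is the usual long-memory rate, while $r_n(\infty)$ is the rate of Stone (1980) for independent errors. We attain $r_n(\kappa)$ when $F$ is known and $r_n(\kappa)+n^{-\alpha/2}$ when it is not. For example, with $p=1$, $s=2$, $\alpha=4/5$ and any unknown non-normal $F$, the rate improves from $n^{-1/3}$ to $n^{-2/5}$.

Let $k$ be a bounded probability density with compact support. The Ahmad–Lin estimate and our modification of it are
$$g_n(x)=\sum_jW_jY_j,\qquad g_n^*(x)=\sum_jW_jY_j^*,\qquad W_j=a_n^{-p}\int_{R_j}k[(x-u)/a_n]\,du. \tag{1.4}$$
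The pseudo-responses $Y_j^*$ are built from a function of the residuals that responds to a shift but is orthogonal to the first few Hermite polynomials of $Z_j$. That such orthogonality yields short-range behaviour is due to Breuer and Major (1983). Removing nuisance directions from a score goes back to Neyman (1959), and recentring an estimated score over a larger region is used by Young, Shah and Samworth (2026).

Let $H_l$ be the monic Hermite polynomials. Put $m_l(v)=(H_{l-1}\phi)(\Phi^{-1}(v))$, with $m_l(0)=m_l(1)=0$. For a distribution function $Q$ and $\psi\in C_c^\infty(\mathbb R)$ let
$$J_0(\psi,Q)=\int\psi'\,dQ,\qquad J_l(\psi,Q)=\int\psi'(y)\,m_l(Q(y))\,dy,\quad l\ge1.$$
By Fubini's theorem,
$$J_l(\psi,F)=E[\psi(e_1)H_l(Z_1)],\qquad l\ge1. \tag{1.5}$$

Fix $\psi_1,\psi_2,\dots\in C_c^\infty$ whose span is dense in $C_c^\infty$ for the norm $\sup|\psi|+\sup|\psi'|$. Scale them so that $|\psi_i|$, $|\psi_i'|$, $|\psi_i''|$, $\int|\psi_i'|$ and $\int|\psi_i''|$ are at most $1$. Put
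$$M=\lceil\log n\rceil,\qquad q_0=\lfloor1/\alpha\rfloor+1,\qquad \varepsilon=n^{-\gamma},\quad\gamma=\frac{\min(\alpha,1)\,s}{10(2s+p)}.$$
Let $A_q(Q)$ be the $q\times M$ matrix with entries $J_l(\psi_i,Q)$, $0\le l<q$. Let $\Gamma(Q)$ be the covariance matrix of $\psi_1,\dots,\psi_M$ under $Q$, plus $M^{-1}$ times the identity. For given $q$, let $b(Q)$ minimize $b^{\mathsf T}\Gamma(Q)b$ subject to $A_q(Q)b=(1,0,\dots,0)^{\mathsf T}$, with $b(Q)=0$ if there is no solution. Write $\psi_Q=\sum_ib_i(Q)\psi_i$.

Divide $[0,1]^p$ into cubes of side $h_q=1/\lceil r_n(q)^{-1/s}\rceil$. Let $\Pi_q$ fit a polynomial of degree less than $s$ on each cube by least squares. Let $g_q^{(0)}$ be $\Pi_q$ applied to the responses truncated at $\pm1/\varepsilon$.

*Step 1.* Let $Q$ be the empirical law of the residuals from $g_1^{(0)}$. Select the largest $q\le q_0$ for which the $q$-th singular value of $A_q(Q)$ is at least $1/M$. Take $q=1$ if there is none.

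*Step 2.* Given a fit $\tilde g$, let $Q$ be the empirical law of $\tilde e_j=Y_j-\tilde g(x_j)$, and put
$$Y_j^*=\tilde g(x_j)+\psi_Q(\tilde e_j)-n^{-1}\sum_i\{\psi_Q(\tilde e_i)-\tilde e_i\}. \tag{1.6}$$
Starting from $g_q^{(0)}$, replace $\tilde g$ by $\Pi_qY^*$ a total of $M$ times. Call the result $\tilde g_n$. The $Y_j^*$ in (1.4) are computed from $\tilde g_n$.

The procedure uses $s$ and $\alpha$, but neither $F$ nor $\rho$. When $F$ is known, we take $q=\min(\kappa,q_0)$ and replace (1.6) by $Y_j^*=\tilde g(x_j)+\psi_F(\tilde e_j)-\int\psi_F\,dF$.

Section 2 gives the rate of convergence and the main result on asymptotic normality. Section 3 gives a variance estimate and a confidence interval. Section 4 contains the lower bounds.

Constants $c,C>0$ may depend on $F$, on the fixed parameters and on the choices above, but not on $n$, $g$ or $\rho$. The symbol $\Lambda$ denotes a quantity $C(\log n)^C$ that may change from line to line, and $n$ is always large. Norms of functions of $Z_1$ are taken in $L^2(\phi)$. Such a function has *rank at least $q$* if it is orthogonal to all polynomials of degree less than $q$. Finally, $I(F)\in(0,\infty]$ is the Fisher information for location.

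## 2. PROPERTIES OF $\tilde g_n(x)$ AND $g_n^*(x)$.

We first identify the role of $\kappa$ and bound weighted sums of the errors. We then obtain the rate of convergence (Theorem 1) and asymptotic normality (Theorem 2).

**LEMMA 1.** *The functionals $J_0(\cdot,F),\dots,J_{q-1}(\cdot,F)$ are linearly independent on $C_c^\infty$ if and only if $q\le\kappa$.*

**PROOF.** Put $T=\Phi^{-1}\circ F$. Consider a relation $c_0J_0=\sum_{l=1}^{q-1}c_lJ_l$, and let $P=\sum_{l=1}^{q-1}c_lH_{l-1}$. The relation says that the measure $c_0\,dF-(P\phi)(T(y))\,dy$ is a constant multiple of Lebesgue measure. Its mass on $[y,y+1]$ tends to $0$ as $y\to\infty$, so the constant is $0$.

If $c_0=0$, then $P=0$, because $T$ takes every real value. Otherwise we may take $c_0=1$. Then $F$ has the continuous density $(P\phi)(T)$, and $T'=P(T)$ on the interval $\{0<F<1\}$. By uniqueness for this differential equation, a zero of $P$ would make $T$ constant. Hence $P>0$, $G'=1/P$, and $\kappa\le q-1$.

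Conversely, if $\kappa\le q-1$, then $F$ has density $(P\phi)(T)$ with $\deg P\le q-2$, and this gives a relation. ||

Call $\sum_jw_jv_j$ an *average of size $\nu$* if the $w_j$ are nonrandom, at most $C\nu$ of them are nonzero, and $|w_j|\le C/\nu$. Put
$$V_q(\nu)=\nu^{-1}\sum_{1\le i\le\nu}i^{-q\alpha}.$$
By (A1), a ball of radius $t$ contains at most $C(1+nt^p)$ design points. Ordering the points by their distance from $x_i$ therefore gives, for any set $S$ of at most $C\nu$ indices,
$$\sum_{j\in S}|\rho_{ij}|^q\le C\nu V_q(\nu). \tag{2.1}$$

**LEMMA 2.** *Consider an average of size $\nu$.*

*(i) If $\chi$ has rank at least $q\ge1$, then $E[\sum_jw_j\chi(Z_j)]^2\le C\|\chi\|^2V_q(\nu)$.*

*(ii) If each $f_j$ has total variation at most $1$, then for $0<\delta<1$,*
$$P\Big(\Big|\sum_jw_j\{f_j(Z_j)-Ef_j(Z_j)\}\Big|>C\delta\Big)\le C\exp\{-c\delta^4/V_1(\nu)\}.$$

**PROOF.** The Hermite expansion gives $|E\chi(Z_i)\chi(Z_j)|\le\|\chi\|^2|\rho_{ij}|^q$, so (i) follows from (2.1).

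For (ii) it suffices to treat $w_j\ge0$ and nondecreasing $f_j$. The means of $f_j$ over $[z-\delta,z]$ and over $[z,z+\delta]$ enclose $f_j(z)$. They are $\delta^{-1}$-Lipschitz in $z$, and their normal expectations differ by at most $C\delta$. Write $Z=\rho^{1/2}\xi$ with $\xi$ standard normal. Each of the two enclosing sums is a Lipschitz function of $\xi$, with squared constant at most
$$\delta^{-2}\sum_{i,j}|w_iw_j\rho_{ij}|\le C\delta^{-2}V_1(\nu).$$
The Gaussian concentration inequality completes the proof. ||

From now on $q=\min(\kappa,q_0)$, so that $r_n(q)=r_n(\kappa)$. Put
$$\chi_n=\psi_F\circ G-\int\psi_F\,dF,\qquad d(Q)=n^{-1}+\sum_{i\le M}\int(|\psi_i'|+|\psi_i''|)\,|Q-F|\,dy.$$
If $I(F)<\infty$, let $f$ be the density of $F$, let $\lambda=-(f'/f)\circ G$, and let $\lambda_q$ be $\lambda$ minus its projection on the polynomials of degree less than $q$. Define
$$\chi=\lambda_q/\|\lambda_q\|^2\ \text{ if }I(F)<\infty,\qquad \chi=0\ \text{ if }I(F)=\infty. \tag{2.2}$$
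In the first case $J_0(\psi,F)=\langle\psi\circ G,\lambda\rangle$, so $\lambda_q\ne0$ by Lemma 1.

**LEMMA 3.** *(i) Fix $c>0$ and suppose $d(Q)\le n^{-c}$. Then the rule of Step 1, applied to $Q$, selects $q$. Moreover $|b(F)|\le\Lambda$ and $|b(Q)-b(F)|\le\Lambda d(Q)$.*

*(ii) The function $\chi_n$ has rank at least $q$, and $\|\chi_n-\chi\|\to0$.*

**PROOF.** We have $m_l(v)=\int_v^1H_l(\Phi^{-1}(t))\,dt$. Splitting the integral where $|\Phi^{-1}(t)|=\log n$ gives
$$|m_l(v)-m_l(v')|\le\Lambda|v-v'|+n^{-1},\qquad l\le q_0.$$
Together with integration by parts, this shows that $A_{q_0}(Q)-A_{q_0}(F)$ and $\Gamma(Q)-\Gamma(F)$ have norm at most $\Lambda d(Q)$.

By Lemma 1 and density, $A_q(F)$ contains a fixed nonsingular $q\times q$ submatrix. Its $q$-th singular value is therefore bounded away from zero. For $q<q'\le q_0$, the $q'$-th singular value of $A_{q'}(F)$ is zero. This proves the selection claim. The eigenvalues of $\Gamma$ lie in $[M^{-1},CM]$, and
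$$b=\Gamma^{-1}A_q^{\mathsf T}(A_q\Gamma^{-1}A_q^{\mathsf T})^{-1}(1,0,\dots,0)^{\mathsf T}.$$
Every matrix and inverse in this formula has norm at most $\Lambda$, at both $F$ and $Q$. The rest of (i) follows.

The rank assertion follows from (1.5). Call $\psi\in C_c^\infty$ feasible if $J_0(\psi,F)=1$ and $J_l(\psi,F)=0$ for $1\le l<q$. Let $\mathcal C$ be the convex set of centred functions $\psi\circ G$ with $\psi$ feasible.

There are fixed finite combinations of the $\psi_i$ dual to $J_0,\dots,J_{q-1}$, and they correct any small violation of the constraints. Hence every feasible $\psi$ is a uniform limit of feasible finite combinations. For each such combination the penalty $|b|^2/M$ tends to zero. Thus $\chi_n$ is a minimizing sequence for the norm on $\mathcal C$. By the parallelogram law it converges to the element of least norm in the closure of $\mathcal C$.

Suppose $I(F)<\infty$. Since $F$ is continuous, $Z_1$ is a function of $e_1$, and the functions $\psi\circ G$ are dense in $L^2(\phi)$. The same correction shows that the closure of $\mathcal C$ consists of all $v$ of rank at least $q$ with $\langle v,\lambda\rangle=1$. Its element of least norm is (2.2).

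If $I(F)=\infty$, then $\sup_\psi J_0(\psi,F)^2/\int\psi^2dF=\infty$ (Huber, 1981, Theorem 4.2). Correcting the constraints once more shows that the least norm is zero. ||

**THEOREM 1.** *Assume (A1)–(A3). For each $x\in[0,1]^p$, uniformly in $g\in\Sigma$ and $\rho\in\mathcal R$,*
$$\tilde g_n(x)-g(x)=O_P\big(r_n(\kappa)+n^{-\alpha/2}\big). \tag{2.3}$$
*When $F$ is known, the term $n^{-\alpha/2}$ may be omitted.*

**PROOF.** Write $h=h_q$, $\Pi=\Pi_q$, $r_n=r_n(q)$ and $t_n=V_1(n)^{1/2}$. The definitions give
$$h^{2s}+V_q(nh^p)\le Cr_n^2,\qquad r_n^2+t_n^2+V_1(nh^p)\le C\varepsilon^{10},\qquad t_n\le C(r_n+n^{-\alpha/2}). \tag{2.4}$$

*The starting fit.* By (A1), each cube $B$ of side $h$ contains at most $Cnh^p$ design points. It can also be divided into at least $cnh^p$ congruent subcubes, each containing a design point. A Riemann sum then shows that the normalized Gram matrix of the monomials, rescaled to $B$, has eigenvalues bounded away from zero. So the coefficients of $\Pi v$ on $B$ are averages of size $nh^p$. Taylor's theorem gives $\sup|\Pi g-g|\le Ch^s$.

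Truncation changes the mean of $Y_j$ by at most $C\varepsilon$. The truncated response is a monotone function of $Z_j$ with variation at most $2/\varepsilon$. Apply Lemma 2(ii) with $\delta=\varepsilon^2$ and take a union bound over the cubes. With probability tending to one, $\sup|g_q^{(0)}-g|\le C\varepsilon$. The same argument applies to $g_1^{(0)}$.

Let $d_0$ be the value of $d$ at the empirical law of the errors. Lemma 2(i), applied to centred indicators, gives $Ed_0\le\Lambda t_n$. For any fit $\tilde g$, put $u_j=g(x_j)-\tilde g(x_j)$. The law $Q$ of its residuals satisfies
$$d(Q)\le d_0+2Mn^{-1}\sum_j|u_j|. \tag{2.5}$$
By Lemma 3, Step 1 selects $q$ with probability tending to one.

*One iteration.* Let $\tilde g$ be a polynomial of degree less than $s$ on each cube. Put $U_B=\sup_B|g-\tilde g|$. A bar denotes the mean over all design points, a quantity indexed by $B$ being assigned to each point of $B$. From (1.6),
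$$Y_j^*-g(x_j)=\chi_n(Z_j)+D_j+\bar e-\bar\chi_n-\bar D, \tag{2.6}$$
where
$$D_j=\psi_Q(e_j+u_j)-\int\psi_Q\,dF-u_j-\chi_n(Z_j).$$

Suppose $d_0\le\varepsilon$ and $\max_BU_B\le\varepsilon^{2/3}$. Use Taylor's theorem, Lemma 3 and $\int\psi_F'\,dF=1$. With $\circ$ denoting centring under $F$, they give
$$D_j=\sum_i\{b_i(Q)-b_i(F)\}\psi_i^\circ(e_j)+u_j\sum_ib_i(F)(\psi_i')^\circ(e_j)+O\big(\Lambda\{d(Q)|u_j|+u_j^2\}\big). \tag{2.7}$$

On $B$, the function $g-\tilde g$ is a linear combination of boundedly many nonrandom bounded functions, namely the rescaled monomials and $h^{-s}(g-\Pi g)$. Its coefficients are $O(U_B+h^s)$. Hence any average supported on $B$ satisfies
$$\Big|\sum_jw_jD_j\Big|\le\Lambda(\Theta+U_B)(d_0+\bar U+U_B+h^s). \tag{2.8}$$
Here $\Theta$ is the largest absolute value among $O(M)$ averages, of the same size, of the variables $\psi_i^\circ(e_j)$ or $(\psi_i')^\circ(e_j)$. The weights of these averages do not depend on $\tilde g$, so (2.8) applies to fits computed from the same data.

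*All iterations.* Consider the averages defining $\Pi$ and the ordinary mean on each cube. Since $G$ is monotone, $\psi_i\circ G$ and $\psi_i'\circ G$ have variation at most $1$. By Lemma 2 and (2.4), there is an event $\mathcal E$, of probability tending to one, on which:

- Step 1 selects $q$, and $\sup|g_q^{(0)}-g|\le C\varepsilon$;
- $d_0\le\varepsilon$ and $|\bar e|\le\varepsilon$;
- $\Theta\le\varepsilon$ for all the averages just named.

Put
$$N_B=Ch^s+\sup_B|\Pi\chi_n(Z)|+|\bar e|+|\bar\chi_n|+\varepsilon^{1/2}d_0.$$
On $\mathcal E$ we have $\max_BN_B\le\Lambda\varepsilon$. By (2.6) and (2.8), the errors $U_B'$ of the next fit satisfy
$$U_B'\le N_B+\varepsilon^{1/2}(U_B+\bar U).$$
In particular, the bound $\max_BU_B\le\varepsilon^{2/3}$ is preserved. Also
$$U_B'+\bar U'\le N_B+\bar N+3\varepsilon^{1/2}(U_B+\bar U).$$
After $M$ iterations, therefore, $U_B+\bar U\le2(N_B+\bar N)+n^{-1}$.

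Lemmas 2(i) and 3(ii), with (2.4), give $EN_B\le C(r_n+t_n)$. For the final fit and any nonrandom choice of $B$ we obtain
$$U_B+\bar U=O_P(r_n+t_n). \tag{2.9}$$
This proves (2.3).

When $F$ is known, the last three terms of (2.6) are absent, as are all terms involving $d(Q)$ or $d_0$. The same argument then gives (2.9) without $t_n$. ||

We now come to the main result. Put
$$\nu=na_n^p,\qquad \tau_n^2=\nu\operatorname{Var}\sum_jW_j\chi(Z_j).$$

**THEOREM 2.** *Assume (A1)–(A3) and $\kappa\alpha>1$. Let $x\in(0,1)^p$, and let $k$ be a bounded density with compact support. Suppose that*
$$\nu\to\infty,\qquad a_n=O(n^{-1/(2s+p)}),\qquad \nu=o(n^\alpha), \tag{2.10}$$
*the last condition being unnecessary when $F$ is known. Then $\tau_n=O(1)$ and*
$$(na_n^p)^{1/2}\{g_n^*(x)-Eg_n(x)\}=\nu^{1/2}\sum_jW_j\chi(Z_j)+o_P(1). \tag{2.11}$$
*If $I(F)=\infty$, the left side tends to zero in probability. If $\liminf\tau_n>0$, then*
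$$(na_n^p)^{1/2}\{g_n^*(x)-Eg_n(x)\}/\tau_n\xrightarrow{D}N(0,1). \tag{2.12}$$
*The condition $\liminf\tau_n>0$ holds when $I(F)<\infty$ and either all $\rho_{ij}\ge0$ or the eigenvalues of $\rho$ are bounded away from zero.*

**PROOF.** Here $q=q_0$, so $\nu V_q(\nu)\le C$. The $W_j$ define an average of size $\nu$ and sum to one. Lemma 2(i) gives $\tau_n=O(1)$.

By (2.10), $r_n=O(\nu^{-1/2})$ and $t_n=o(\nu^{-1/2})$. When $F$ is known, $t_n$ is to be omitted throughout. Thus $\bar e$ and $\bar\chi_n$ are $o_P(\nu^{-1/2})$, and so is $\bar D$, by (2.8) and (2.9).

The points with $W_j\ne0$ lie in boundedly many cubes $B$. Apply (2.8) in each of them, bounding $\Theta$ by Lemma 2(i). This gives
$$\nu^{1/2}\sum_jW_jD_j=O_P\Big(\Lambda\,\{V_1(\nu)^{1/2}+\varepsilon^{2/3}\}\,\{\nu^{1/2}(r_n+t_n)\}\Big).$$
Both expressions in braces are bounded. If $\nu\ge1/\varepsilon$, the first is $O(n^{-c})$. Otherwise the second is $O(n^{-c})$, by (2.4). So the left side is $o_P(1)$. Lemmas 2(i) and 3(ii) allow us to replace $\chi_n$ by $\chi$ in the weighted sum of (2.6), which proves (2.11).

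For (2.12) we use the theorem of Nualart–Peccati and Peccati–Tudor (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). It states that finitely many multiple Wiener integrals of fixed distinct orders, with convergent variances, are jointly asymptotically normal if every nontrivial contraction of each kernel with itself tends to zero. The estimate below adapts the proof of the Breuer–Major theorem in Chapter 7 of that book.

Fix $l\ge q$ and $1\le r<l$. For $\nu^{1/2}\sum_jW_jH_l(Z_j)$, the squared norm of the $r$-th contraction is at most
$$C\nu^{-2}\sum_{i,j,i',j'}|\rho_{ij}|^r|\rho_{ii'}|^{l-r}|\rho_{i'j'}|^r|\rho_{jj'}|^{l-r},$$
where all indices range over the support of $W$. The product of the first two factors is at most $|\rho_{ij}|^l+|\rho_{ii'}|^l$, whose sum over $i$ is bounded. Summing next over $i'$ and $j$ by (2.1), and then over $j'$, we get the bound $C\nu V_r(\nu)V_{l-r}(\nu)$. This tends to zero, because
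$$\min(1,r\alpha)+\min(1,(l-r)\alpha)>1.$$

Pass to subsequences along which the variances converge. Then every finite part of the Hermite expansion of $\chi$ gives an asymptotically normal sum. By Lemma 2(i), the variance due to the rest of the expansion can be made arbitrarily small, uniformly in $n$. This proves (2.12).

Finally, write $\chi=\sum_lc_lH_l$. Then
$$\tau_n^2=\nu\sum_lc_l^2\,l!\sum_{i,j}W_iW_j\rho_{ij}^l.$$
The inner sum is at least $\sum_jW_j^2$ if all $\rho_{ij}\ge0$. By Schur's product theorem, it is always at least $\sum_jW_j^2$ times the least eigenvalue of $\rho$. Since $\nu\sum_jW_j^2\ge c$, the last assertion follows. ||

**REMARK.** The centring in Theorem 2 is the mean of the original Ahmad–Lin estimate. If $s=2$ and $\int uk(u)\,du=0$, Taylor's theorem and (A1) give $Eg_n(x)-g(x)=O(a_n^2+n^{-1/p})$. Hence $g(x)$ may replace $Eg_n(x)$ when
$$(na_n^p)^{1/2}(a_n^2+n^{-1/p})\to0. \tag{2.13}$$
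For $p=1$ this is Ahmad and Lin's condition $na_n^{5p}\to0$. For $p>1$ their condition must be replaced by (2.13), since the second-order Taylor remainder has order $a_n^2$ and not $a_n^{2p}$.

For independent errors we may take $\alpha>1$, and then $\tau_n^2=\nu\sum_jW_j^2/I(F)$. This is the conclusion of their Theorem 6 with $1/I(F)\le\sigma^2$ in place of $\sigma^2$, in agreement with Linton and Xiao (2007). The principal new case is $\alpha\le1$.

## 3. CONSISTENCY OF $\hat\tau_n^2$.

A confidence interval requires an estimate of $\tau_n^2$. Put $\hat\chi_j=Y_j^*-\tilde g_n(x_j)$ and
$$\hat\tau_n^2=\nu\sum_{(i,j):\ n\|x_i-x_j\|^p\le\log n}W_iW_j\hat\chi_i\hat\chi_j. \tag{3.1}$$

**THEOREM 3.** *Under the conditions for (2.11), if $\nu\ge n^c$ for some $c>0$, then $\hat\tau_n^2-\tau_n^2\xrightarrow{P}0$.*

**PROOF.** Each $i$ has $O(\log n)$ partners $j$ in (3.1), so the weights $\nu W_iW_j$ sum to $O(\log n)$. The supremum and the total variation of $\chi_n$ are at most $\Lambda$. On $\mathcal E$, (2.5)–(2.7) give $\max_j|\hat\chi_j-\chi_n(Z_j)|\le\Lambda\varepsilon^{2/3}$. We may therefore replace $\hat\chi_j$ by $\chi_n(Z_j)$. Call the resulting sum $\Psi$.

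Order the omitted pairs by distance, as in (2.1). This shows that $E\Psi$ differs from $\nu\operatorname{Var}\sum_jW_j\chi_n(Z_j)$ by at most
$$C\sum_{i\ge1}\max(i,\log n)^{-q\alpha}\to0.$$
Hence $E\Psi-\tau_n^2\to0$, by Lemmas 2(i) and 3(ii).

Now replace $\chi_n$ in $\Psi$ by its moving average over intervals of length $\delta$. This changes $\Psi$ by at most $\Lambda\delta$ in $L^1$. The new sum depends on $O(\nu)$ of the $Z_j$, and its partial derivatives are at most $\Lambda/(\delta\nu)$. By the Gaussian Poincaré inequality and (2.1), its variance is at most $\Lambda\delta^{-2}V_1(\nu)$. Taking $\delta=V_1(\nu)^{1/4}$ gives $E|\Psi-E\Psi|\to0$. ||

Suppose in addition that $\liminf\tau_n>0$ and $\nu^{1/2}\{Eg_n(x)-g(x)\}\to0$. Then Theorems 2 and 3 show that, for $z>0$, the interval
$$g_n^*(x)\pm z\,\{\max(\hat\tau_n^2,0)/(na_n^p)\}^{1/2}$$
covers $g(x)$ with probability tending to $2\Phi(z)-1$.

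## 4. OPTIMALITY OF THE RATES.

Lemma 1 shows that our method cannot reach a rank above $\kappa$. We now show that the resulting limit on the rate applies to all estimates. The proof uses priors with prescribed moments, a device familiar from Lepski, Nemirovski and Spokoiny (1999). Here the priors are placed on the correlation matrix.

**THEOREM 4.** *Assume (A1)–(A3) and $I(F)<\infty$, which is automatic if $\kappa<\infty$. Suppose $\kappa\alpha\ne1$. There is $c>0$ such that, for each $x\in[0,1]^p$, all large $n$ and every estimate $\hat g$, even one that depends on $F$,*
$$\sup_{g\in\Sigma,\ \rho\in\mathcal R}P\{|\hat g-g(x)|\ge c\,r_n(\kappa)\}\ge1/4. \tag{4.1}$$
*If $\kappa\alpha=1$, the same holds with $n^{-s/(2s+p)}$ in place of $r_n(\kappa)$.*

**PROOF.** If $\kappa<\infty$, then $f=(P\phi)(T)$ with $T=\Phi^{-1}\circ F$. Hence $\lambda(z)=zP(z)-P'(z)$ and $I(F)<\infty$.

It suffices to find two functions in $\Sigma$ whose values at $x$ differ by the stated order, and a prior on $\mathcal R$, such that the two laws of the data are within $1/2$ in total variation. Let $\omega$ be smooth and supported in the unit ball, with $0\le\omega\le1=\omega(0)$. Put $\omega_j=\omega((x_j-x)/h)$.

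If $\kappa\alpha\ge1$, take independent errors and $h=n^{-1/(2s+p)}$. Compare $g=0$ with $g=th^s\omega((\cdot-x)/h)$. The squared Hellinger distance is at most $I(F)t^2h^{2s}\sum_j\omega_j^2/4\le Ct^2$, so a small fixed $t$ suffices.

Now let $\kappa\alpha<1$. Put $h=r_n(\kappa)^{1/s}$ and $\eta=c_1(nh^p)^{-\alpha/2}$, so that $\eta^\kappa=c_1^\kappa h^s$. We compare $g=0$ with
$$g_t=t\eta^\kappa\omega((\cdot-x)/h),$$
which belongs to $\Sigma$ for small $t\in(0,1)$. Fix an integer $K$ such that $n\eta^K\to0$.

*The prior.* Let $\mathcal I=\{0,\dots,K\}\times\{1,\dots,K\}$. Choose polynomials $\pi_1,\dots,\pi_K$ with
$$\int_0^1w^i\pi_l(w)\,dw=1_{\{i=l\}},\qquad 0\le i\le K.$$
Independently for each $j$ with $\|x_j-x\|\le h$, draw $(r,l)$ uniformly from $\mathcal I$. Then draw $w_j\in[0,1]$ from the density
$$1+c_2\,1_{\{r\ge1\}}\,\omega_j^r\,\eta^{(r-l)_+}\pi_l(w),$$
where $c_2>0$ is fixed and small enough to make this nonnegative. Put
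$$Z_j=\eta w_j\zeta_{rl}+(1-\eta^2w_j^2)^{1/2}\xi_j.$$
For all other $j$ put $Z_j=\xi_j$. The $\zeta_{rl}$ and $\xi_j$ are independent standard normal variables.

Given the labels and the $w_j$, the vector $Z$ is Gaussian with standard marginals. Its off-diagonal correlations are at most $\eta^2$, and they vanish between points more than $2h$ apart. For small $c_1$ we have therefore defined a prior on $\mathcal R$.

*The law under $g=0$.* Condition instead on $\zeta=(\zeta_{rl})$ alone. The $Z_j$ are then independent. We may assume $\max|\zeta_{rl}|\le\log n$, an event of probability tending to one.

By Mehler's formula, the $N(vy,1-v^2)$ density is
$$\phi(z)\sum_{i\ge0}v^iH_i(y)H_i(z)/i!.$$
For $|y|,|z|\le2\log n$, its ratio to $\phi(z)$ is analytic and bounded on the complex disc $|v|\le(\log n)^{-2}$. By Cauchy's estimate, stopping the series at $i=K$ causes an error $O(\Lambda\eta^{K+1})$ when $|v|\le\eta$.

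Thus, for $\|x_j-x\|\le h$ and $|z|\le2\log n$, the conditional density of $Z_j$ is $\phi(z)\{p_j(z;S)+O(\Lambda\eta^{K+1})\}$, where
$$p_j(z;S)=1+\sum_{(r,l)\in\mathcal I}S_{rl}\,\omega_j^r\,\eta^{\max(r,l)}H_l(z), \tag{4.2}$$
with $\omega_j^0=1$ and
$$S_{0l}=\frac{\sum_{(r',l')\in\mathcal I}H_l(\zeta_{r'l'})}{|\mathcal I|\,(l+1)!},\qquad S_{rl}=\frac{c_2H_l(\zeta_{rl})}{|\mathcal I|\,l!}\quad(r\ge1).$$

The Jacobian matrix of $\zeta\mapsto S$ is block triangular. Its determinant is a nonzero constant times $\prod_{r\ge1,\,l}H_l'(\zeta_{rl})$ times the Vandermonde determinant of $\zeta_{01},\dots,\zeta_{0K}$. This is nonzero almost everywhere. Hence $S$ has a Lebesgue density, and that density does not depend on $n$.

*The law under $g_t$.* For $|z|\le\log n$ and $0\le u\le\eta$, let $z_u$ solve $dz_u/du=-P(z_u)$ with $z_0=z$. Then $G(z_u)=G(z)-u$ and $|z_u-z|\le\Lambda\eta$. In particular $\phi(z_u)/\phi(z)\le2$.

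If a variable $Z$ has density $\phi v$, then $T(G(Z)+u)$ has density $(P\phi v)(z_u)/P(z)$ at $z$. For polynomial $v$,
$$\frac{d}{du}(P\phi v)(z_u)=(P\phi\,\mathcal Dv)(z_u),\qquad \mathcal Dv=zPv-(Pv)'.$$
Apply Taylor's theorem with $u=t\eta^\kappa\omega_j$. For $|z|\le\log n$, the conditional density of $T(Y_j)$ is
$$\phi(z)\Big\{\sum_{i=0}^K\frac{(t\eta^\kappa\omega_j)^i}{i!}\,\mathcal D^ip_j(z;S)+O(\Lambda\eta^{K+1})\Big\}. \tag{4.3}$$

The operator $\mathcal D$ raises degrees by $\kappa$, and $\int\phi\,\mathcal Dv=0$. Consider the term $(r,l)$ of (4.2), counting the constant as $r=l=0$. For $i\ge1$, it contributes to (4.3) multiples of
$$t^i\,\omega_j^{r+i}\,\eta^{\max(r,l)+i\kappa}H_{l'}(z),\qquad1\le l'\le l+i\kappa.$$
The exponent of $\eta$ is at least $\max(r+i,l')$. If it exceeds $K$, the contribution belongs to the remainder. Otherwise $(r+i,l')\in\mathcal I$, and the contribution has the form of a term in (4.2). Consequently (4.3) equals
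$$\phi(z)\{p_j(z;S')+O(\Lambda\eta^{K+1})\},\qquad S'=S+t(\mathbf AS+\mathbf a).$$
The matrix $\mathbf A$ and the vector $\mathbf a$ are nonrandom, do not depend on $j$, and are bounded uniformly in $t$ and $n$.

*Comparison.* For the values of $S$ and $S'$ under consideration, $\phi p_j$ is positive on $[-\log n,\log n]$ and has mass $1+o(n^{-1})$ there. Normalize it on this interval and transform by $G$. Take the product over the sites with $\|x_j-x\|\le h$, and use the law $F$ at all other sites. This defines a single Markov kernel from coefficient vectors to data, which we extend arbitrarily to other coefficient vectors.

Since $n\Lambda\eta^{K+1}\to0$, the laws of the data under $0$ and $g_t$ are within $o(1)$, in total variation, of this kernel applied to $S$ and to $S'$. Affine changes of variable act continuously on $L^1$, and $S$ has a fixed density. For a small fixed $t$, the laws of $S$ and $S'$ are therefore within $1/4$. As $g_t(x)=tc_1^\kappa r_n(\kappa)$, (4.1) follows. ||

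The second term in (2.3) is also needed, in the following local sense.

**THEOREM 5.** *Assume (A1)–(A3), $\alpha<1$ and $E|e_1|^3<\infty$. There are continuous laws $F_n$ with mean zero, bounded variances, $\kappa(F_n)=\kappa(F)$ and $\int|F_n-F|\,dy=O(n^{-\alpha/2})$ such that, for some $c>0$, all large $n$ and every estimate $\hat g$,*
$$\max_{F'\in\{F,F_n\}}\ \sup_{g\in\Sigma,\ \rho\in\mathcal R}P_{F'}\{|\hat g-g(x)|\ge cn^{-\alpha/2}\}\ge1/4.$$
*The bound (2.3) remains valid under $F_n$.*

**PROOF.** Take $\eta=c_1n^{-\alpha/2}$ and $Z_j=\eta\zeta+(1-\eta^2)^{1/2}\xi_j$, with $\zeta$ and the $\xi_j$ independent and standard normal. The correlation matrix lies in $\mathcal R$ for small $c_1$. Put
$$\mu=EG(Z_1+\eta)=E\big[G(Z_1)e^{\eta Z_1-\eta^2/2}\big]=\eta E[Z_1G(Z_1)]+O(\eta^2).$$
Since $G$ is increasing, $\mu$ is of exact order $\eta$.

Let $F_n$ be the law of $G(Z_1+\eta)-\mu$. Hölder's inequality bounds its variance, (1.2) gives $\kappa(F_n)=\kappa(F)$, and monotonicity gives $\int|F_n-F|\,dy\le2\mu$.

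Under $g=0$ and $F$ the data are $G(Z_j)$. Under $g=\mu$ and $F_n$ they are $G(Z_j+\eta)$. The two differ only by the replacement of $\zeta$ by $\zeta+1$. Their laws are therefore within $2\Phi(1/2)-1<1/2$ in total variation, which proves the lower bound.

Finally, $d(F_n)\le\Lambda n^{-\alpha/2}$. The matrix bounds in the proof of Lemma 3 show that part (i) of that lemma, and the boundedness of $\|\chi_n\|$, persist when $F_n$ replaces $F$. The rank property follows from (1.5) as before. These facts and the variance bound are all that the proof of Theorem 1 requires of the marginal law. ||

We close by comparing with linear estimates. Put $c_F=E[Z_1G(Z_1)]>0$. By the Hermite expansion, $\operatorname{Cov}(e)-c_F^2\rho$ is nonnegative definite. The mean square error of a linear estimate is thus at least its mean square error under the normal errors $c_FZ_j$. For $\alpha<1$, Theorem 4 with $\kappa=1$ shows that its worst-case root mean square error is at least $c\,r_n(1)$. For every non-normal $F$ in (A3), both terms of (2.3) are smaller than this by a power of $n$.

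For known $F$ with $I(F)<\infty$ and $\kappa\alpha\ne1$, Theorems 1 and 4 show that the minimax rate is $r_n(\kappa)$. In particular, the independent-error rate is then attainable if and only if $\kappa\alpha>1$.

Two questions are not settled here. When $\kappa\alpha=1$, the upper and lower bounds differ by a power of $\log n$. Also, the least favourable correlations in Theorem 4 are not stationary, so for $3\le\kappa<\infty$ a faster rate may be possible over stationary subclasses.

## REFERENCES

AHMAD, I.A. and LIN, P.E. (1982). Fitting a multiple regression function. FSU Statistics Report M650. Published in *J. Statist. Plann. Inference* 9 (1984), 163–176.

BERAN, J. (1991). M estimators of location for Gaussian and related processes with slowly decaying serial correlations. *J. Amer. Statist. Assoc.* 86, 704–708.

BERAN, J., GHOSH, S. and SIBBERTSEN, P. (2003). Nonparametric M-estimation with long-memory errors. *J. Statist. Plann. Inference* 117, 199–205.

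BREUER, P. and MAJOR, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* 13, 425–441.

CSÖRGŐ, S. and MIELNICZUK, J. (1995). Distant long-range dependent sums and regression estimation. *Stochastic Process. Appl.* 59, 143–155.

GEORGIEV, A.A. (1988). Consistent nonparametric multiple regression: the fixed design case. *J. Multivariate Anal.* 25, 100–110.

HALL, P. and HART, J.D. (1990). Nonparametric regression with long-range dependence. *Stochastic Process. Appl.* 36, 339–351.

HUBER, P.J. (1981). *Robust Statistics.* Wiley, New York.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

LINTON, O. and XIAO, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory* 23, 371–413.

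NEYMAN, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics* (U. Grenander, ed.), 213–234. Wiley, New York.

NOURDIN, I. and PECCATI, G. (2012). *Normal Approximations with Malliavin Calculus.* Cambridge University Press.

ROUSSAS, G.G., TRAN, L.T. and IOANNIDES, D.A. (1992). Fixed design regression for time series: asymptotic normality. *J. Multivariate Anal.* 40, 262–291.

STONE, C.J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1348–1360.

WANG, Y. (1996). Function estimation via wavelet shrinkage for long-memory data. *Ann. Statist.* 24, 466–484.

YANG, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* 7, 633–655.

YOUNG, E.H., SHAH, R.D. and SAMWORTH, R.J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
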